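# The bang-bang principle for linear control systems with constant coefficients described by Roesser's model and by other partial differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the compact control sets for which the bang-bang principle holds when the whole terminal state of a linear multidimensional system is prescribed. The coefficients are constant and the control is distributed over a bounded region. The results cover the continuous Roesser model in any number of variables and evolution systems on the whole space. Convexity can be dispensed with exactly along a subspace given by the denominator of the transfer matrix. Modulo this subspace, a Baire-generic control is determined by its terminal state and the control constraint. For Roesser's model we deduce an asymptotic maximum principle for nonsmooth costs. It holds for all compact control sets and all control costs if and only if the characteristic polynomial is separable.

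**Keywords:** Two-dimensional systems, Roesser's model, bang-bang principle, Lyapunov's theorem, maximum principle, generalized gradients.

## 1. Introduction

This paper determines how much convexity is needed in the control of a linear multidimensional system whose entire terminal state is prescribed. Our starting point is the work of Studniarski (1998) on nonsmooth versions of the discrete model of Roesser (1975). There the final condition is imposed at one corner of a rectangle, and the maximum principle requires convex control sets and costs convex in the control. For linear ordinary differential equations such hypotheses are unnecessary: by Lyapunov's convexity theorem, a compact control set and its convex hull have the same attainable set (LaSalle, 1960; Neustadt, 1963). We ask what remains of this for Roesser's model in continuous variables, with the state prescribed on all outgoing sides.

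Lyapunov's theorem still applies under finitely many scalar constraints; see Suryanarayana (1976) for hyperbolic equations. For infinite-dimensional targets it may fail. Kingman and Robertson (1968) and Knowles (1975) gave abstract criteria, which have to be checked on every measurable set. The closest positive results known to us concern prescribed line integrals (Lorentz, 1949; Gutmann et al., 1991) and the wave equation in one space variable (Bressan and Flores, 1995). More general nonconvex hyperbolic problems have been treated by passing to relaxed controls, as in Chryssoverghi et al. (1998).

Counting dimensions suggests a positive answer. On an $r\times s$ grid the terminal data have $O(r+s)$ coordinates, so the Shapley–Folkman lemma makes the control extreme at all but $O(r+s)$ nodes. In continuous variables this suggestion turns out to be misleading. For the system

$$\partial_s x^h=a_{11}x^h+a_{12}x^v+u^h,\qquad \partial_t x^v=a_{21}x^h+a_{22}x^v+u^v \tag{1}$$

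with scalar states, the bang-bang principle holds for every compact control set if $a_{12}a_{21}=0$. If $a_{12}a_{21}\ne0$, it holds for no nonconvex compact set.

We solve the problem for all Roesser systems with constant coefficients. Let $L$ be the space of input vectors whose transfer function has a separable denominator, that is, a product of polynomials in one variable. Separable denominators are familiar from the theory of 2-D systems (Kaczorek, 1985). We prove that the principle holds for a compact set $U$ if and only if every $k\in\operatorname{co}U$ is a convex combination of points of $U\cap(k+L)$. Otherwise the attainable set is neither convex nor closed.

Section 3 proves the corresponding criterion for square systems of partial differential equations with constant coefficients, under two nondegeneracy assumptions. Section 4 applies it to Roesser's model, and Section 5 treats optimality conditions. The positive part combines the extreme point method of Lindenstrauss (1966) with the switching configurations used in tomography. The negative part uses unique continuation in a dense family of thin slabs, followed by a duality and category argument. The dynamics are linear throughout, while the costs may be nonsmooth and nonconvex.

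## 2. Definitions and preliminaries

Points of $\mathbb R^d$ are denoted by $\omega$. For a distribution $\varphi$ with compact support we put

$$\hat\varphi(\zeta):=\langle\varphi,e^{-\zeta\cdot\omega}\rangle,\qquad \zeta\in\mathbb C^d,$$

so that $\partial_j$ corresponds to multiplication by $\zeta_j$. When $\omega=(y,\tau)$ and $\zeta=(\eta,\lambda)$ with scalar $\tau,\lambda$, we write $\tilde\varphi(\eta,\tau)$ for the transform in $y$ alone.

Divisibility is understood in the ring of entire functions. An entire function is divisible by a polynomial $q$ if and only if, for each irreducible factor $Q$ of multiplicity $\kappa$, its derivatives of order less than $\kappa$ vanish on $\{Q=0\}$. Standard measurable selection theorems (Castaing and Valadier, 1977) are used without further mention.

PROPOSITION 2.1 *(Hörmander, 1983, Theorem 7.3.2). Let $q\ne0$ be a polynomial and $f$ a distribution with compact support. The equation $q(\partial)\psi=f$ has a solution with compact support if and only if $\hat f$ is divisible by $q$. This solution is unique, and the supports of $\psi$ and $f$ have the same convex hull.*

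We call a polynomial *split* if it is a nonzero constant times a product, possibly empty, of factors $a\cdot\zeta-\lambda$, where $a$ is a real unit vector and $\lambda\in\mathbb C$. A function $w$ has *zero line integrals in the direction $a$* if $\int w(\omega+\sigma a)\,d\sigma=0$ for almost all $\omega$.

The next proposition is a weighted form of the switching construction for line integrals (cf. Gutmann et al., 1991).

PROPOSITION 2.2 *Let $a_1,\dots,a_r$ be unit vectors, $E\subset\mathbb R^d$ a bounded set of positive measure, and $w\in L^\infty(E;\mathbb R^s)$. There is a measurable $\alpha:\mathbb R^d\to[-1,1]$, vanishing off $E$ but not almost everywhere, such that $\alpha w$ has zero line integrals in every direction $a_j$.*

Proof. Fix an integer $k>rs$, and put $\gamma_i:=\sum_j i_jh_ja_j$ for $i\in\{1,\dots,k\}^r$. For almost all choices of $h_1,\dots,h_r>0$ these $k^r$ points are distinct. If the $h_j$ are small, continuity of translations in $L^1$ shows that

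$$F:=\{\omega\mid \omega+\gamma_i\in E\text{ for all }i\}$$

has positive measure. Replace $F$ by a subset of positive measure so small that the sets $F+\gamma_i$ are disjoint.

For $\omega\in F$ consider the equations

$$\sum_{i_j=1}^k c_i\,w(\omega+\gamma_i)=0, \tag{2}$$

one for each $j$ and each choice of the indices other than $i_j$. These are $rsk^{r-1}$ scalar equations in $k^r$ unknowns. Choose a measurable solution with $\max_i|c_i(\omega)|=1$. Put $\alpha(\omega+\gamma_i):=c_i(\omega)$, and $\alpha:=0$ elsewhere.

In a line integral in the direction $a_j$, shift the variable of integration by $i_jh_j$ in the contribution of $F+\gamma_i$. The contributions then cancel in groups by (2). ∎

Uniqueness theorems of the following type go back to John (1957) and Brodda (1961). We prove the version that we need.

PROPOSITION 2.3 *Let $Q$ be a complex polynomial which is irreducible and not split. There is a real vector $\nu$, with $\nu\cdot\nabla Q\not\equiv0$, having the following property. If a distribution $\psi$ with compact support satisfies $Q(\partial)\psi=0$ in a slab $\{t_1<\nu\cdot\omega<t_2\}$, then $\psi=0$ in that slab.*

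Proof. Let $Q_m$ be the principal part of $Q$, of degree $m$, and let $\Lambda:=\{\nu\in\mathbb R^d\mid\nu\cdot\nabla Q\equiv0\}$. Then $Q$ is a polynomial in $\operatorname{codim}\Lambda$ real linear forms. An irreducible polynomial in one such form is split, so $\operatorname{codim}\Lambda\ge2$. There are two cases.

(A) $Q_m(\nu)=0$ for some real $\nu\notin\Lambda$. We take this $\nu$.

(B) There is no such vector. We take real $\nu,\xi$ which are linearly independent modulo $\Lambda$. Then $Q_m(\nu)\neq0$, and $\lambda\mapsto Q_m(\xi+\lambda\nu)$ has no real root.

Choose linear coordinates $\omega=(y,\tau)$ with $\tau=\nu\cdot\omega$, and with $\xi=(\xi',0)$ in case (B). Write

$$Q(\eta,\lambda)=\sum_{j=0}^kc_j(\eta)\lambda^j,\qquad c_k\not\equiv0,\quad k\ge1. \tag{3}$$

We have $k<m$ in case (A) and $k=m$ in case (B).

After mollification and translation, it suffices to consider $\psi\in C_c^\infty$ with $Q(\partial)\psi=0$ for $|\tau|\le\delta$. Write $Q(\partial)\psi=f_-+f_+$, where the two terms are supported in $\{\tau\le-\delta\}$ and $\{\tau\ge\delta\}$. On $V:=\{Q=0\}$ we have $F:=\hat f_-=-\hat f_+$. Using the first expression for $\operatorname{Re}\lambda\le0$ and the second for $\operatorname{Re}\lambda\ge0$, we obtain

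$$|F(\eta,\lambda)|\le C\exp(C|\operatorname{Re}\eta|-\delta|\operatorname{Re}\lambda|)\quad\text{on }V.$$

For $c_k(\eta)\neq0$, let $\lambda_1(\eta),\dots,\lambda_k(\eta)$ be the roots of (3), and put $M(\eta):=\prod_jF(\eta,\lambda_j(\eta))$. This function is holomorphic, and

$$|M(\eta)|\le C'\exp\Big(C'|\operatorname{Re}\eta|-\delta\sum_j|\operatorname{Re}\lambda_j(\eta)|\Big). \tag{4}$$

By Riemann's extension theorem, $M$ is entire. We claim that $M\equiv0$. Suppose not.

Consider first case (A) with $c_k$ nonconstant. Since $Q$ is irreducible, the $c_j$ have no common factor. Hence there is $\eta_0$ with $c_k(\eta_0)=0$ and $c_j(\eta_0)\ne0$ for some $j$. Take a complex line $\eta_0+z\theta$ on which $Mc_k\not\equiv0$. As $z\to0$, the quotient $c_j/c_k$ is unbounded, and so is some root. By Puiseux's theorem, after a substitution $z=w^l$ this root equals $cw^{-p}(1+o(1))$ with $c\neq0$, $p\ge1$. On a ray where $cw^{-p}>0$, inequality (4) shows that $M$ tends to zero faster than any power of $w$. Thus $M\equiv0$ on the line, a contradiction.

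Next consider case (A) with $c_k$ constant. Then $\deg c_j=m-j>k-j$ for some $j$. Take a line $\eta_0+z\theta$ on which $c_j$ retains its degree, with $M(\eta_0)\ne0$. The roots cannot all be $O(|z|)$ at infinity. After a substitution $z=w^l$, one of them therefore equals $cw^p(1+o(1))$ with $c\ne0$, $p>l$. By (4), the mean of $\log|M|$ over $|w|=\rho$ tends to $-\infty$ as $\rho\to\infty$. This contradicts subharmonicity.

In case (B), consider any line $\eta_0+z\xi'$. As $z\to\infty$, the quotients $\lambda_j/z$ approach the roots of $Q_m(\xi',\cdot)$, which are not real. By (4), $M(\eta_0+z\xi')$ is of exponential type in $z$ and decays exponentially on the imaginary axis. By the Paley–Wiener theorem it is the transform of a real-analytic function with compact support, so it vanishes. The claim follows.

Let $Y$ be the set of $\eta$ at which $c_k$ and the discriminant of (3) are nonzero. Since $V$ is irreducible, its part over $Y$ is a connected complex manifold. As $M\equiv0$, the function $F$ vanishes on an open subset of this manifold, hence on all of it. Solving $Q(\eta,\partial_\tau)\tilde\psi=\tilde f_-+\tilde f_+$ forward in $\tau$, we find

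$$\tilde\psi(\eta,\tau)=\sum_j\frac{e^{\lambda_j\tau}F(\eta,\lambda_j)}{\partial_\lambda Q(\eta,\lambda_j)}=0\qquad(\eta\in Y,\ |\tau|\le\delta).$$

Thus $\psi=0$ in the slab. ∎

## 3. The bang-bang principle in the general case

Let $\Omega\subset\mathbb R^d$ be nonempty, open and bounded. Let $P$ be an $n\times n$ matrix of real polynomials with $q:=\det P\not\equiv0$, and let $N$ be its adjugate. We study the system

$$P(\partial)x=u. \tag{5}$$

A *control* is a bounded measurable function $\Omega\to\mathbb R^n$, extended by zero. A control $\varphi$ is *null* if $P(\partial)x=\varphi$ has a solution with compact support. Two controls are *equivalent* if their difference is null. For evolution systems and for Roesser's model this means that they produce the same terminal state; see Remark 3.1 and Proposition 4.1.

By Proposition 2.1,

$$\varphi\text{ is null}\iff N\hat\varphi\text{ is divisible by }q. \tag{6}$$

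The solution with compact support is then unique, and it is supported in the convex hull of the support of $\varphi$. The divisibility criterion of Section 2 and (6) show that the null controls form a weak\* closed subspace $\mathcal N$ of $L^\infty(\Omega;\mathbb R^n)$.

Write $q=q_sq_u$, where $q_s$ is split and no irreducible factor of $q_u$ is split. Define

$$L:=\{b\in\mathbb R^n\mid Nb\text{ is divisible by }q_u\}. \tag{7}$$

This linear space consists of those $b$ for which $P(\zeta)^{-1}b$ has a split denominator. Since $\det P^{-1}=1/q$, we have $L=\mathbb R^n$ if and only if $q$ is split. For a compact set $U\subset\mathbb R^n$, put

$$\operatorname{co}_LU:=\{k\in\mathbb R^n\mid k\in\operatorname{co}(U\cap(k+L))\}. \tag{8}$$

We first show that mixing along $L$ can be reproduced exactly.

THEOREM 3.1 *Let $u_0,\dots,u_r$ be controls with $u_i-u_0\in L$ a.e., let $f_0,\dots,f_r\in L^\infty(\Omega)$, and let $\theta=(\theta_0,\dots,\theta_r)$ be a measurable map of $\Omega$ into the unit simplex. There is a measurable partition $E_0,\dots,E_r$ of $\Omega$ such that $\sum_i1_{E_i}u_i$ is equivalent to $\sum_i\theta_iu_i$, and*

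$$\sum_i\int_{E_i}f_i=\int_\Omega\sum_i\theta_if_i .$$

Proof. We form a finite list of directions and a finite list of weights. For each factor $a\cdot\zeta-\lambda$ of $q_s$, of multiplicity $\kappa$, include the direction $a$ and the real and imaginary parts of

$$(a\cdot\omega)^je^{-\lambda a\cdot\omega},\qquad 0\le j<\kappa .$$

Include also one arbitrary direction and the weight $1$.

Put $w_i:=(u_i,f_i)$. Let $\Theta$ be the set of measurable maps $\theta'$ into the simplex such that $\sum_i(\theta_i'-\theta_i)w_i$, multiplied by any listed weight, has zero line integrals in all listed directions. This set is convex, weak\* compact, and contains $\theta$. Let $\theta'$ be an extreme point.

Suppose that $\theta'_i,\theta'_j\ge\delta>0$ on a set $E$ of positive measure, for some $i\ne j$. Apply Proposition 2.2 to the vector of all products of $w_i-w_j$ with the weights. Adding $\pm\delta\alpha$ to $\theta_i'$ and $\mp\delta\alpha$ to $\theta_j'$ gives two distinct points of $\Theta$ with midpoint $\theta'$. This is impossible, so $\theta_i'=1_{E_i}$ for some partition.

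The integral identity follows by using the weight $1$. The control

$$\varphi:=\sum_i(\theta'_i-\theta_i)u_i=\sum_i(\theta'_i-\theta_i)(u_i-u_0)$$

takes values in $L$. Write $\varphi=\sum_l\varphi_lb_l$ in a basis of $L$. For each factor considered above,

$$\hat\varphi_l(\zeta)=\int_{a^\perp}e^{-\zeta\cdot y}\int_{\mathbb R}\varphi_l(y+\sigma a)e^{-(a\cdot\zeta)\sigma}\,d\sigma\,dy .$$

By the definition of $\Theta$, the inner integral vanishes to order at least $\kappa$ at $a\cdot\zeta=\lambda$. Hence $q_s$ divides $\hat\varphi_l$. Since $q_u$ divides $Nb_l$, (6) shows that $\varphi$ is null. ∎

We now turn to the directions outside $L$. Let $\nu_1,\dots,\nu_r$ consist of the coordinate vectors and, for each irreducible factor of $q_u$, a vector given by Proposition 2.3. A *screen* is a set

$$G=\bigcup_i\{\omega\mid\nu_i\cdot\omega\in O_i\},$$

where each $O_i\subset\mathbb R$ is open and dense. The measure of $G\cap\Omega$ can be made arbitrarily small.

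PROPOSITION 3.1 *A null control which vanishes a.e. on a screen takes its values in $L$ a.e.*

Proof. Let $P(\partial)x=\varphi$, where $x$ has compact support and $\varphi=0$ on $G$. Then $q(\partial)x=N(\partial)\varphi$. Fix an irreducible factor $Q$ of $q_u$, and write $q=Q^\kappa q_1$ with $Q\nmid q_1$. Use the coordinates and notation of (3).

Division with respect to $\lambda$ gives an integer $e\ge0$ and polynomial matrices $S,R$ such that

$$c_k^eN=Q^\kappa S+R,\qquad \deg_\lambda R<k\kappa. \tag{9}$$

The distribution $v:=(c_k^eq_1)(\partial)x-S(\partial)\varphi$ has compact support and satisfies

$$Q(\partial)^\kappa v=R(\partial)\varphi. \tag{10}$$

The right-hand side vanishes for $\tau$ in a dense open set $O$. Applying Proposition 2.3 $\kappa$ times on each component of $O$, we get $v=0$ for $\tau\in O$.

Fix $\eta$ with $c_k(\eta)\ne0$ and transform (10) in $y$. The rational matrix $R(\eta,\lambda)/Q(\eta,\lambda)^\kappa$ is strictly proper. Thus $\tilde v(\eta,\cdot)$ is the convolution of the bounded, compactly supported function $\tilde\varphi(\eta,\cdot)$ with a locally bounded kernel. It is therefore continuous. As it vanishes on $O$, it vanishes identically. Hence $v=0$ and $R(\partial)\varphi=0$.

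Return to the original coordinates. Let $\Delta$ be a box whose faces lie in the coordinate slabs of $G$. Since $\varphi=0$ near the boundary of $\Delta$, we have $R(\partial)(1_\Delta\varphi)=0$, that is,

$$\int_\Delta e^{-\zeta\cdot\omega}R(\zeta)\varphi(\omega)\,d\omega=0\qquad(\zeta\in\mathbb C^d).$$

By density, this holds for every box with faces parallel to the coordinate hyperplanes. Using a countable dense set of $\zeta$, we conclude that the polynomial vector $R(\cdot)\varphi(\omega)$ is zero for almost all $\omega$.

Since $Q$ does not divide $c_k$, (9) shows that $Q^\kappa$ divides $N\varphi(\omega)$. This holds for every irreducible factor of $q_u$, so $\varphi(\omega)\in L$. ∎

For a nonempty compact $S\subset\mathbb R^n$, let $X(S)$ be the complete metric space of $S$-valued controls with the $L^1$ distance. Call $u\in X(S)$ *rigid* if every $v\in X(\operatorname{co}S)$ equivalent to $u$ satisfies $v-u\in L$ a.e.

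THEOREM 3.2 *For every nonempty compact $S$, the rigid controls contain a dense $G_\delta$ subset of $X(S)$.*

Proof. For $\gamma\in L^1(\Omega;L^\perp)$ and $u\in X(S)$, put

$$\rho_\gamma(u):=\max\Big\{\int_\Omega\gamma\cdot(v-u)\ \Big|\ v\in X(\operatorname{co}S),\ v-u\in\mathcal N\Big\}.$$

The set $X(\operatorname{co}S)$ is weak\* sequentially compact and $\mathcal N$ is weak\* closed. Hence $\rho_\gamma$ is upper semicontinuous. We show that each of the open sets $\{\rho_\gamma<1/j\}$ is dense.

Let $\mathcal P\subset L^1(\Omega;\mathbb R^n)$ be the space of functions annihilating $\mathcal N$. Its annihilator is $\mathcal N$, by weak\* closedness. Given $u\in X(S)$ and $\varepsilon>0$, choose a screen $G$ with $|G\cap\Omega|<\varepsilon$.

A bounded function on $\Omega\setminus G$ which annihilates $\mathcal P$ extends by zero to a null control. By Proposition 3.1 it takes values in $L$, so it annihilates $\gamma$. The Hahn–Banach theorem therefore gives $p\in\mathcal P$ with

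$$\int_{\Omega\setminus G}|\gamma-p|<\varepsilon .$$

Put $u':=u$ off $G$. On $G\cap\Omega$, let $u'(\omega)$ maximize $(\gamma-p)(\omega)\cdot k$ over $k\in S$. Then $\|u'-u\|_{L^1}\le\varepsilon\operatorname{diam}S$. If $v\in X(\operatorname{co}S)$ is equivalent to $u'$, then

$$\int_\Omega\gamma\cdot(v-u')=\int_\Omega(\gamma-p)\cdot(v-u')\le\varepsilon\operatorname{diam}S,$$

because the last integrand is nonpositive on $G$. This proves density.

Intersect these open dense sets over all $j$ and a countable dense set of $\gamma$, and apply Baire's theorem. If $u$ belongs to the intersection and $v\in X(\operatorname{co}S)$ is equivalent to $u$, then $\int\gamma\cdot(v-u)\le0$ for all $\gamma\in L^1(\Omega;L^\perp)$. Hence $v-u\in L$ a.e. ∎

For the necessity part of our criterion we need a condition which excludes input vectors having no effect:

**(H)** For each $\ell\in\mathbb R^n$ there is $p\in C^\infty(\mathbb R^d;\mathbb R^n)$ with $P(-\partial)^Tp=0$ and $p(0)=\ell$.

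THEOREM 3.3 *Let $U\subset\mathbb R^n$ be nonempty and compact.*

*(a) Every control with values in $\operatorname{co}_LU$ is equivalent to a control with values in $U$.*

*(b) If (H) holds and $\operatorname{co}_LU\ne\operatorname{co}U$, then some convex combination, with constant coefficients, of $U$-valued controls is not equivalent to any $U$-valued control.*

*Thus, under (H), every $\operatorname{co}U$-valued control is equivalent to a $U$-valued one if and only if $\operatorname{co}_LU=\operatorname{co}U$.*

Proof. (a) By Carathéodory's theorem, such a control $v$ has a measurable representation $v=\sum_{i=0}^n\theta_iu_i$ with $u_i\in U\cap(v+L)$. Apply Theorem 3.1.

(b) Take $k_0\in\operatorname{co}U\setminus\operatorname{co}_LU$ and write it as a convex combination $\sum_i\theta_ik_i$ of points of $U$. The compact set $S:=\sum_i\theta_iU$ contains $U$ and $k_0$, and $\operatorname{co}S=\operatorname{co}U$. Every $S$-valued control is a combination of $U$-valued controls with the constant coefficients $\theta_i$.

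Define the upper semicontinuous function

$$\mu(k,\ell):=\max\{\ell\cdot u\mid u\in U\cap(k+L)\},\qquad\max\emptyset:=-\infty .$$

By separation, $\ell\cdot k_0>\mu(k_0,\ell)$ for some $\ell$. Fix $\omega_0\in\Omega$. By (H) and translation, there is a smooth solution of $P(-\partial)^Tp=0$ with $p(\omega_0)=\ell$. This $p$ annihilates all null controls. By Fatou's lemma, the functional

$$\Psi(u):=\int_\Omega\big(p\cdot u-\mu(u,p)\big)\in(-\infty,+\infty]$$

is lower semicontinuous on $X(S)$.

Let $u_0=k_0$ on a small ball about $\omega_0$ on which $p\cdot k_0>\mu(k_0,p)$. Elsewhere, let $u_0(\omega)$ maximize $p(\omega)\cdot k$ over $U$; there the integrand is zero. Then $\Psi(u_0)>0$. By Theorem 3.2, there is a rigid $u\in X(S)$ with $\Psi(u)>0$.

If $v\in X(U)$ were equivalent to $u$, rigidity would give $p\cdot v\le\mu(u,p)$ a.e. Since $\int p\cdot v=\int p\cdot u$, this would imply $\Psi(u)\le0$, a contradiction. ∎

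REMARK 3.1 Consider $\partial_\tau x=\mathcal A(\partial_y)x+u$ on $\mathbb R^{d-1}\times[0,\tau_1]$, where $\mathcal A$ is a real polynomial matrix and $\Omega\subset\mathbb R^{d-1}\times(0,\tau_1)$. Condition (H) holds with $p=e^{-\tau\mathcal A(0)^T}\ell$. The change of state caused by a control $\varphi$ is given, for imaginary $\eta$, by

$$\tilde x(\eta,\tau)=\int_0^\tau e^{(\tau-\sigma)\mathcal A(\eta)}\tilde\varphi(\eta,\sigma)\,d\sigma .$$

If $\varphi$ is null, this vanishes at $\tau_1$. Conversely, if it vanishes at $\tau_1$ for imaginary $\eta$, it does so for all $\eta$ by analyticity. Its transform in $\tau$ is then an entire solution of $P\hat x=\hat\varphi$, and $\varphi$ is null by (6). Thus equivalence means equality of terminal states.

In particular, take a scalar equation $q(\partial)z=u$, monic in $\partial_\tau$, and write it as a first-order system in $\tau$. The controls $\pm1$ reach all terminal states reached by $|u|\le1$ if and only if $q$ is split. This holds for transport equations and for the wave equation in one space variable. It fails for the heat and Klein–Gordon equations, and for the wave equation in two or more space variables. For these equations, a generic control with $|u|\le1$ is the only such control producing its terminal state.

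## 4. Roesser's model

Let $\Omega=\prod_{i=1}^d(0,l_i)$ and $x=(x^1,\dots,x^d)$, where $x^i\in\mathbb R^{n_i}$, $n_i\geq1$ and $\sum n_i=n$. Roesser's model is

$$Dx=Ax+u,\qquad Dx:=(\partial_1x^1,\dots,\partial_dx^d), \tag{11}$$

with a constant real matrix $A$. Each $x^i$ is absolutely continuous on almost every line in the $i$th direction, and has fixed bounded measurable data on the face $\omega_i=0$.

Integration of each $i$th component along $\omega_i$ has norm $O(1/\gamma)$ in $L^2$ and $L^\infty$ with the weight $e^{-\gamma\sum\omega_i}$. Hence (11) has a unique solution $x_u$. Its *terminal data* $Tu$ are the traces of $x^i$ on the faces $\omega_i=l_i$, $i=1,\dots,d$. We write $y_\varphi$ and $T_0\varphi$ for the solution and terminal data with control $\varphi$ and zero initial data. These are bounded linear maps in both $L^2$ and $L^\infty$.

The attainable set is

$$\mathcal R(U):=\{Tu\mid u\in X(U)\}.$$

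An input term $Bu$ is covered by replacing $U$ with $BU$.

Here $P=Z-A$, where $Z:=\operatorname{diag}(\zeta_1I_{n_1},\dots,\zeta_dI_{n_d})$. The principal part of $q$ is $\prod\zeta_i^{n_i}$, so every linear factor of $q$ involves only one variable. A divisor of $q$ is therefore split exactly when it is separable. Condition (H) holds with $p=e^{-(\omega_1+\dots+\omega_d)A^T}\ell$.

In the next proposition, $\mathbb R^n$ carries the maximum norm.

PROPOSITION 4.1 *A control $\varphi$ is null if and only if $T_0\varphi=0$. If a null control vanishes outside a box $\Delta\subset\Omega$ with edges parallel to the axes and of length at most $h$, where $h\|A\|\le1/2$, then $y_\varphi=0$ outside $\Delta$ and $\|y_\varphi\|_\infty\le2h\|\varphi\|_\infty$.*

Proof. If $T_0\varphi=0$, the zero extension of $y_\varphi$ solves $(D-A)y=\varphi$ in $\mathbb R^d$.

Conversely, let $x$ be a solution with compact support. Continue $y_\varphi$ to the positive orthant as a solution, and extend it by zero to $\mathbb R^d$. It grows at most exponentially. When all $\operatorname{Re}\zeta_i$ are large, the transforms of $x$ and $y_\varphi$ both equal $P^{-1}\hat\varphi$. Thus $y_\varphi=x$, and $y_\varphi$ vanishes outside every box containing the support of $\varphi$. Continuity along the coordinate lines gives $T_0\varphi=0$.

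Finally, integration within $\Delta$ gives $\|y_\varphi\|_\infty\le h(\|A\|\|y_\varphi\|_\infty+\|\varphi\|_\infty)$. ∎

THEOREM 4.1 *For system (11) and a nonempty compact $U\subset\mathbb R^n$, the following conditions are equivalent:*

*(a) $\mathcal R(U)=\mathcal R(\operatorname{co}U)$;*

*(b) $\mathcal R(U)$ is convex;*

*(c) $\mathcal R(U)$ is closed in $L^\infty$;*

*(d) $\operatorname{co}_LU=\operatorname{co}U$.*

*They hold for every $U$ if and only if they hold for $U=\{-1,1\}^n$, and this happens if and only if $\det(Z-A)$ is separable.*

Proof. Theorem 3.3 and Proposition 4.1 give (d)⇒(a) and (b)⇒(d). The set $\mathcal R(\operatorname{co}U)$ is convex and weakly compact in $L^2$, so (a) implies (b) and (c).

For (c)⇒(a), we show that $\mathcal R(U)$ is always dense in $\mathcal R(\operatorname{co}U)$. Let $v\in X(\operatorname{co}U)$, and divide $\Omega$ into boxes with edges at most $h$. On each box apply Theorem 3.3(a) to the system with $A=0$, for which $L=\mathbb R^n$. By Proposition 4.1 we obtain $u\in X(U)$ such that the solution of $Dy^0=u-v$ with zero initial data is $O(h)$ and has zero terminal data. Since $y_{u-v}-y^0=y_{Ay^0}$, we have

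$$Tu-Tv=T_0(Ay^0)=O(h)\quad\text{in }L^\infty .$$

If $q$ is separable, then $L=\mathbb R^n$ and (d) always holds. Otherwise $L$ is a proper subspace. Finitely many of its translates cannot cover a cube, so (d) fails for $\{-1,1\}^n$. ∎

REMARK 4.1 If $d\ge2$ and $q$ is irreducible, then $L=\{0\}$, because $Nb$ is nonzero and has degree less than $n$ for $b\ne0$. In that case $\mathcal R(U)$ is convex only when $U$ is convex. For (1) we have $q=(\zeta_1-a_{11})(\zeta_2-a_{22})-a_{12}a_{21}$, which gives the alternative stated in the introduction. On the other hand, as soon as $L\ne\{0\}$, the boundary of any convex body in $\mathbb R^n$ satisfies (d).

## 5. The maximum principle

For system (11), a nonempty compact set $U$ and given terminal data $z$, consider the problem

$$\text{minimize }J(u):=\int_\Omega\big(g(\omega,x_u)+f(\omega,u)\big)\,d\omega\quad\text{over }u\in X(U)\text{ with }Tu=z. \tag{12}$$

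Both integrands are measurable in $\omega$. The function $f$ is bounded and continuous in $u$. The function $g$ is Lipschitzian in $x$, uniformly in $\omega$, and $g(\cdot,0)$ is integrable. We denote by $\partial g$ and $g^\circ$ its generalized gradient and generalized directional derivative in $x$ (Clarke, 1983).

Define

$$f_L(\omega,v):=\min\Big\{\sum_i\theta_if(\omega,u_i)\ \Big|\ \sum_i\theta_iu_i=v,\ u_i\in U\cap(v+L)\Big\},$$

where the minimum is over finite convex combinations and $\min\emptyset:=+\infty$. In place of convexity of $U$ and $f$ we assume:

**(C)** The function $f_L(\omega,\cdot)$ is convex for almost all $\omega$.

This holds in the usual convex case. If $\det(Z-A)$ is separable, it holds for all $U$ and $f$.

Let $W$ be the set of measurable pairs $(v,r)$ with

$$(v(\omega),r(\omega))\in\operatorname{co}\{(u,f(\omega,u))\mid u\in U\}\quad\text{a.e.},$$

and let $W_z$ be its subset defined by $Tv=z$. Both are convex and weakly compact in $L^2$.

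PROPOSITION 5.1 *Assume (C). For each $(v,r)\in W$ and $\varepsilon>0$ there is $u\in X(U)$ with*

$$Tu=Tv,\qquad \int_\Omega f(\omega,u)\le\int_\Omega r,\qquad\|x_u-x_v\|_\infty\le\varepsilon .$$

*If, moreover, $g(\omega,x)=\gamma(\omega)\cdot x$ with $\gamma$ bounded, then (12) has a solution for every $z\in\mathcal R(\operatorname{co}U)$.*

Proof. Since $f_L\le f$ on $U$, condition (C) gives $f_L(\omega,v)\le r$. Select measurably a representation $v=\sum_{i=0}^{n+1}\theta_iu_i$ with $u_i\in U\cap(v+L)$ and $\sum\theta_if(\omega,u_i)\le r$. Apply Theorem 3.1 on each box of a fine subdivision of $\Omega$, with $f_i=f(\omega,u_i)$, and use Proposition 4.1.

For linear $g$, the state cost equals a constant plus $\int\gamma_1\cdot u$, where $\gamma_1$ is bounded (see (15) below). Absorbing this term into $f$ preserves (C). It remains to minimize $\int r$ over $W_z$ and to apply the first assertion. ∎

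Put $H(\omega,p,u):=p\cdot u-f(\omega,u)$. An admissible control $\bar u$, with state $\bar x$, is a *strong local minimum* if it is optimal among admissible controls whose states lie in some $L^\infty$ neighbourhood of $\bar x$.

THEOREM 5.1 *Assume (C), and let $\bar u$ be a strong local minimum in (12). Then there exist a measurable function $\xi$ and functions $p_k\in L^2(\Omega;\mathbb R^n)$ such that*

$$Dp_k=-A^Tp_k+\xi,\qquad\xi(\omega)\in\partial g(\omega,\bar x(\omega))\quad\text{a.e.}, \tag{13}$$

$$\lim_{k\to\infty}\int_\Omega\Big(\max_{u\in U}H(\omega,p_k,u)-H(\omega,p_k,\bar u)\Big)\,d\omega=0. \tag{14}$$

*Conversely, if $g$ is convex in $x$, every admissible control satisfying (13) and (14) is a global minimum.*

Proof. Given $\xi$ and square-integrable data $\beta$ on the terminal faces, let $p$ solve $Dp=-A^Tp+\xi$ with these terminal data. Integration by parts gives

$$\int_\Omega p\cdot\varphi=\langle\beta,T_0\varphi\rangle-\int_\Omega\xi\cdot y_\varphi. \tag{15}$$

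Put $\bar r:=f(\cdot,\bar u)$, and take $(v,r)\in W_z$. For small $t>0$, apply Proposition 5.1 to $(1-t)(\bar u,\bar r)+t(v,r)$, and let $\varepsilon\to0$. Local optimality yields

$$\int_\Omega\big(g(\omega,\bar x+ty_{v-\bar u})-g(\omega,\bar x)\big)+t\int_\Omega(r-\bar r)\ge0 .$$

After division by $t$, Fatou's lemma gives

$$\int_\Omega g^\circ(\omega,\bar x;y_{v-\bar u})+\int_\Omega(r-\bar r)\ge0 .$$

The first integral is the maximum of $\int\xi\cdot y_{v-\bar u}$ over the convex, weakly compact set of measurable selections of $\partial g(\omega,\bar x)$.

We use the minimax theorem of Fan (1953): minimum and supremum can be interchanged for a function that is affine on each of two convex sets, provided the set of minimization is compact and the function is continuous on it. Together with compactness of the set of selections, this gives one selection $\xi$ such that

$$\Phi(v,r):=\int_\Omega\big(\xi\cdot y_{v-\bar u}+r-\bar r\big)\ge0\quad\text{on }W_z .$$

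A second application gives

$$\sup_\beta\min_{(v,r)\in W}\big(\Phi(v,r)-\langle\beta,T_0(v-\bar u)\rangle\big)=\min_{W_z}\Phi=0 .$$

By (15), the expression being minimized on the left is $\int(r-\bar r-p\cdot(v-\bar u))$. Its minimum is the negative of the integral in (14). A maximizing sequence $\beta_k$ therefore provides the required $p_k$.

If $g$ is convex and $u$ is admissible, the subgradient inequality and (15) give

$$J(u)-J(\bar u)\ge\int_\Omega\big(H(\omega,p_k,\bar u)-H(\omega,p_k,u)\big).$$

Letting $k\to\infty$ proves sufficiency. ∎

Our last theorem shows that separability is also necessary for a maximum principle free of convexity assumptions.

THEOREM 5.2 *Conditions (13) and (14) are necessary for optimality in all problems (12) with a given matrix $A$ if and only if $\det(Z-A)$ is separable.*

*If it is not separable, there are a segment $U$ and terminal data $z$ for which these conditions fail at the optimal control, with $f(\omega,u)=-|u|^2$ and $g=0$.*

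Proof. In the separable case, (C) is automatic and Theorem 5.1 applies.

Otherwise take $b\notin L$ and $U=\operatorname{co}\{-b,b\}$. For each $j$, the controls which equal $\pm b$ only on a set of measure less than $1/j$ form an open dense subset of $X(U)$. By Theorem 3.2, there is a rigid $\bar u$ with $|\bar u|<|b|$ a.e. Since $L\cap\mathbb Rb=\{0\}$, it is the only admissible control for $z=T\bar u$, and hence is optimal. However, for every $p$,

$$\max_{u\in U}H(\omega,p,u)-H(\omega,p,\bar u)\ge|b|^2-|\bar u|^2>0\quad\text{a.e.}$$

Thus (14) is impossible. ∎

REMARK 5.1 Abnormal multipliers do not repair this example. If $\bar u$ maximizes $p\cdot u+\lambda_0|u|^2$ over $U$ a.e., with $\lambda_0\ge0$, then $\lambda_0=0$ and $p\cdot b=0$ a.e. The maximum condition is then satisfied by every control.

Theorem 5.1 assumes no constraint qualification, and its sequence $p_k$ cannot in general be replaced by a single function. This is already seen for $\dot x=u$, $x(0)=0$, $x(1)=1$, with $U=[-1,1]$, $f(u)=-\sqrt{1-u^2}$ and $g=0$.
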